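\documentclass[a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[USenglish]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\isu}{\mathrm{isu}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\po}{\rightarrow_{\mathrm{po}}}
\newcommand{\sto}{\rightarrow_{\mathrm{st}}}
\newcommand{\src}{\rightarrow_{\mathrm{src}}}
\newcommand{\cf}{\rightarrow_{\mathrm{cf}}}
\newcommand{\fence}{\texttt{fence}}
\newcommand{\scfence}{\texttt{scfence}}
\newcommand{\mem}[1]{\texttt{mem}[#1]}

\title{A Short Proof of Locality and Singularity\\
for Two-Level Store Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A concurrent program is robust if each of its relaxed computations has the
happens-before trace of a sequentially consistent (SC) one.
Derevenetc, Meyer, and Schweizer studied robustness for a store-atomic model
with two levels of store buffers, which covers TSO and PSO.
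They proved that a non-robust program has a violation in which just one thread
delays actions (locality) and, if the program has no lightweight fences, a
violation in which just one store is delayed (singularity).
Their proofs repeatedly rearrange a computation that minimizes a cost function
with three components.

We obtain both theorems, for the same model and under the same assumptions,
from one construction.
We take a violation with the fewest events, delete one event, and replay the
others in an SC order.
One store, together with whatever a fence forces to wait for it, is held back
until the deleted instruction has been executed again.
The only consequence of minimality we use is that an event on which nothing
depends, by program order or by reading, lies on every happens-before cycle.
\end{abstract}

\section{Introduction}

Writing to a shared memory is slow, and processors avoid waiting for it.
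A store is put into a buffer and becomes visible to the other threads later.
Under total store ordering (TSO), the stores of a thread leave the buffer in
program order.
Under partial store ordering (PSO), this is guaranteed only for stores to the
same address.
Both models admit behavior that is impossible under sequential consistency
(SC)~\cite{Lamport79}, the model most programmers have in mind.

A program is \emph{robust} if the difference does not show: every relaxed
computation has the same happens-before trace as some SC computation.
A computation without such a counterpart is a \emph{violation}.
To check robustness one has to search for violations, and it pays to know that
the search may be confined to computations that hardly use the buffers.

Derevenetc, Meyer, and Schweizer~\cite{DMS17} gave two results of this kind.
In their model, a store first passes a buffer for its address and then a buffer
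for all addresses of its thread.
There are full fences and lightweight fences.
The \emph{locality} theorem says that \emph{every non-robust program has a
violation in which exactly one thread delays actions}.
The \emph{singularity} theorem says that \emph{every non-robust program without
lightweight fences has a violation in which exactly one store is delayed}.
The two results are the basis of a reduction from robustness to reachability
under SC.

The proofs in~\cite{DMS17} minimize, lexicographically, the number of delays,
the number of reorderings, and the length of a violation.
An inductive dichotomy lemma tells when actions can be exchanged.
Locality follows by analyzing three ways in which the delays of two threads may
interleave.
Singularity needs locality, a normal form for violations, and a further series
of exchanges.

In this paper, we prove both theorems at once and without exchange arguments.
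We minimize only the number of events and then write the desired violation down.
It delays one store and, should the same thread later issue a lightweight fence
for the address of that store, the stores and fences of the thread from that
fence on.
Locality and singularity can be read off this description.
As in~\cite{DMS17}, neither the data domain nor the buffers are assumed to be
bounded.

The paper is self-contained.
The appendix proves the classical lemma of Shasha and Snir in the form we use,
as well as a corollary that is not needed for the two theorems.

\section{Related Work}

Shasha and Snir~\cite{SS88} identified the violations as the computations with
a cyclic trace.
Locality was first proved for TSO by Bouajjani, Meyer, and
M\"ohlmann~\cite{BMM11}, who minimize the number of delays.
Bouajjani, Derevenetc, and Meyer~\cite{BDM13} turned it into a reduction to SC
reachability, and we borrow their terms attacker and witness.
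The proof in~\cite{DMS17} continues this line.
It is the only earlier proof of the two theorems for this model that we know of.
Besides the lemma of Shasha and Snir, it uses ten auxiliary statements.
Ours uses four short ones.
Figure~\ref{fig:comparison} compares the normal forms.

\begin{figure}[t]
\centering
\begin{tabular}{l||l|l|l}
Source & Model & Minimized & Who delays\\
\hline\hline
\cite{BMM11} & TSO & delays & one thread\\ \hline
\cite{CDMM13} & PGAS & length & any thread\\ \hline
\cite{DMS17} & two-level buffers & delays, reorderings, length &
  one thread$^*$\\ \hline
this paper & two-level buffers & number of events & one thread$^*$
\end{tabular}
\caption{Normal forms for violations.
$^*$One store, if there are no lightweight fences.}
\label{fig:comparison}
\end{figure}

Our method comes from a second line of work, which exploits that a smallest
violation is one event away from SC.
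Burckhardt and Musuvathi~\cite{BM08} used this idea, under the name of
borderline executions, to monitor TSO.
Burnim, Sen, and Stergiou~\cite{BSS11} gave monitors for TSO and PSO that also
inspect SC executions only, and the triangular races of Owens~\cite{Owens10}
are a related criterion for TSO.
The scheme of deleting an event, ordering the rest as under SC, and reinserting
the event is that of Calin, Derevenetc, Majumdar, and
Meyer~\cite[Lemmas 6--8]{CDMM13} for partitioned global address spaces (PGAS).
They delete the event issued last and preserve the whole trace, so any number of
threads may delay.
The focus on the last store to the address in question is found in the
non-robustness witnesses of Lahav and Margalit~\cite{LM19} for release/acquire.
Recently, Kobus Conrado, Spengler, Atig, and Pavlogiannis~\cite{CSAP26} bounded
the pathwidth of violations for a broad class of models in which some maximal
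event can be deleted.
Their maximal events are the ones we call terminal.

None of these ideas is ours, and for programs without lightweight fences our
argument is close to a combination of them.
What we add is the step that makes them yield locality in the presence of such
fences.
We delete the terminal event that is \emph{performed} last, and we apply
minimality a second time, to the last event of the delaying thread.

\section{The Construction on an Example}\label{sec:example}

Consider three threads over the addresses $x$, $y$, $z$, all initially $0$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
a_1\colon \mem{y}\leftarrow 1 & b_1\colon \mem{x}\leftarrow 2 &
  c_1\colon \mem{z}\leftarrow 1\\
a_2\colon \fence\ y & b_2\colon r\leftarrow\mem{z} &
  c_2\colon \scfence\\
a_3\colon \mem{x}\leftarrow 1 & &
  c_3\colon r'\leftarrow\mem{y}
\end{array}
\]
The lightweight fence $a_2$ keeps $a_3$ from overtaking $a_1$.
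The full fence $c_2$ waits until $c_1$ is in memory.
We write $\isu_u$ for the moment a store or lightweight fence $u$ enters the
buffers and $u$ for the moment it leaves them, or is \emph{performed}.
In
\[
\tau=\isu_{a_1}\,\isu_{a_2}\,\isu_{a_3}\;\isu_{b_1}\,b_2\;
\isu_{c_1}\,c_1\,c_2\,c_3\;a_1\,a_2\,a_3\;b_1\ ,
\]
two threads delay actions.
Both loads return $0$, and $b_1$ overwrites $a_3$.
This gives the happens-before cycle
\[
a_1\po a_3\sto b_1\po b_2\cf c_1\po c_3\cf a_1\ .
\]

Each of $a_3$, $b_2$, and $c_3$ can be deleted from $\tau$ without affecting
another event.
We delete $a_3$, which is performed last among them.
The remaining events can be run under SC in the order
$b_1,b_2,c_1,c_2,c_3,a_1,a_2$.
We follow this order, but keep $b_1$, the last store to the address of $a_3$,
in its buffer until $a_3$ is done:
\[
\tau'=\isu_{b_1}\,b_2\;\isu_{c_1}\,c_1\,c_2\,c_3\;
\isu_{a_1}\,a_1\,\isu_{a_2}\,a_2\,\isu_{a_3}\,a_3\;b_1\ .
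\]
The cycle is still there, and only $b_1$ is delayed.

The choice of the deleted event matters.
Had we taken $c_3$, which is issued last, the SC order would have been
$a_1,a_2,a_3,b_1,b_2,c_1,c_2$, with $a_1$ to be held back.
Because of the fence, $a_3$ would have to wait as well.
This reverses the edge $a_3\sto b_1$ and destroys the cycle.

\section{Concurrent Programs}\label{sec:programs}

We recall the model of~\cite{DMS17}.
All our results refer to it.

\paragraph*{Syntax}
A program consists of threads that share a memory.
Each thread has registers and labeled instructions, and instructions with the
same label express a non-deterministic choice.
An instruction is a load, a store, a register assignment, an assertion, a full
fence \scfence, or a lightweight fence \fence\ with a list of addresses.
From now on, \emph{fence} means lightweight fence.
Addresses, values, and conditions are expressions over the registers.
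The current label and the register contents form the \emph{local state} of a
thread.

\paragraph*{Semantics}
Each thread has one FIFO \emph{per-address buffer} for every address and one
FIFO \emph{all-addresses buffer}.
Initially, the buffers are empty, and registers and memory hold $0$.
Assignments and assertions involve the local state only, and a false assertion
blocks.
The other steps of a thread are as follows.
\begin{itemize}
\item A store is appended to the buffer of its address.
The head of a per-address buffer may silently \emph{advance} to the end of the
all-addresses buffer at any time.
\item A fence requires the per-address buffers of the listed addresses to be
empty.
It is appended to the all-addresses buffer.
\item The head of the all-addresses buffer may be removed at any time.
A store then updates the memory, and a fence has no effect.\footnote{In
\cite{DMS17}, the rule for removing a fence is printed with an updated program
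counter although it executes no instruction. We read it as leaving the counter
unchanged, like the rule for removing a store.}
\item A load reads the newest store to its address in the buffers of its
thread.
If there is none, it reads the memory.
\item An \scfence\ requires all buffers of its thread to be empty.
\end{itemize}
Programs without fences run as under PSO.
One obtains TSO by following each store with a fence for its address.

An \emph{event} is one execution of an instruction.
A store or fence $u$ gives rise to two \emph{actions}.
It is \emph{issued} (action $\isu_u$) when it enters the buffers and
\emph{performed} (action $u$) when it leaves the all-addresses buffer.
Any other event is a single action, at which it is both issued and performed.
A \emph{computation} is the sequence of actions of a finite run that starts in
the initial state and ends with empty buffers.
We always consider it together with such a run.
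A store or fence $u$ is \emph{delayed} if an action of its thread lies between
$\isu_u$ and $u$.
In an \emph{SC computation}, every $\isu_u$ is directly followed by $u$.

Since the buffers are FIFO, the stores of one thread to one address are
performed in the order of their issue.
In particular, a load that reads from the buffers reads the latest store its
thread has issued to that address.

\section{Robustness}

The \emph{source} of a load is the store it reads.
A load of an initial value has no source.
The \emph{trace} $\Tr(\tau)$ of a computation $\tau$ is the graph on its events
with the following \emph{happens-before} edges:
\begin{itemize}
\item $u\po v$ if both belong to one thread and $u$ is issued before $v$;
\item $u\sto v$ if both are stores to one address and $u$ is performed before
$v$;
\item $u\src v$ if $u$ is the source of $v$;
\item $u\cf v$ if $u$ is a load, $v$ is a store to the same address, and $u$
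has no source or a source $s$ with $s\sto v$.
\end{itemize}
We write $u\to v$ for an edge of any kind.
The definition in~\cite{DMS17} omits some edges that follow by transitivity.
This affects neither the equality of traces nor the existence of cycles.
With all edges present, we have a shortcut rule:
\begin{equation}
\text{if $u\to v$ by src, st, or cf, and $v\to v'$ by st or cf, then
$u\to v'$.}\tag{S}\label{eq:shortcut}
\end{equation}
Indeed, the possible cases are $u\src v\cf v'$ and $u\sto v\sto v'$, which give
$u\sto v'$, and $u\cf v\sto v'$, which gives $u\cf v'$.

A \emph{violation} is a computation whose trace is not the trace of an SC
computation.
A program is \emph{robust} if it has no violation.

\begin{lemma}[Shasha and Snir~\cite{SS88}]\label{lem:ss}
A computation is a violation if and only if its trace has a cycle.
If the trace is acyclic, then executing the events one after the other in any
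topological order gives an SC computation with the same trace, in which every
thread passes through the same local states.
\end{lemma}

\subsection{Smallest Violations}

Fix a non-robust program and a violation $\tau$ with the fewest events, and let
$G:=\Tr(\tau)$.
An event is \emph{terminal} if it has no outgoing po or src edge in~$G$.
Both kinds of edges lead to events that are issued later.
Hence the event issued last is terminal, and every event has a (possibly empty)
path to a terminal event.
The following lemma is our only use of the minimality of $\tau$.

\begin{lemma}[Deletion]\label{lem:deletion}
Let $u$ be a terminal event.
\begin{enumerate}
\item[(i)] Deleting $u$ from $\tau$ leaves a computation with trace $G-u$.
\item[(ii)] Every cycle of $G$ contains $u$.
\item[(iii)] Every event has a path to $u$ in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Remove all steps of $u$ from the run.
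No instruction of the same thread follows $u$, and removing a buffer entry
disables no other step.
No load reads $u$, so all remaining loads keep their sources.
This shows~(i).
The new computation has fewer events and so is no violation.
By Lemma~\ref{lem:ss}, $G-u$ is acyclic, which is~(ii).
As $G$ has a cycle, all terminal events lie on a common cycle.
Every event has a path to one of them, and (iii) follows.\qed
\end{proof}

\subsection{Cycles}\label{sec:cycles}

We now select the event to be deleted and the events to be delayed.
Let
\[
e:=\text{the terminal event that is performed last in $\tau$.}
\]
Since $e$ lies on a cycle, it has an outgoing edge, which must be st or cf.
So $e$ is a store or a load, say with address $x$.
Let
\begin{align*}
w&:=\text{the store to $x$ that is performed last in $\tau$,}\\
t_A&:=\text{the thread of $w$, called the \emph{attacker},}\\
f&:=\text{the last event of $t_A$ in program order.}
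\end{align*}
As $e$ has an st or cf edge to some store to $x$, it has such an edge $e\to w$
to the last one.
If $t_A$ issues a fence that lists $x$ after issuing $w$, let $g$ be the first
such fence.
Define
\[
D:=\begin{cases}
\{w,g\}\cup\{u\mid u\text{ is a store or fence with }g\po u\}
  &\text{if $g$ exists,}\\
\{w\}&\text{otherwise.}
\end{cases}
\]
Our aim is a cycle that does not suffer when the events in $D$ are postponed.

\begin{proposition}[Cycle]\label{prop:cycle}
The trace $G$ has a cycle
\[
w\po f=u_0\to u_1\to\dots\to u_k\po e\to w
\]
in which no $u_i$ equals $e$, belongs to $D$, or has its source in $D$.
\end{proposition}

The proof rests on the observation that $\tau$ itself keeps $D$ in the buffers
until all instructions have been issued.
Call a load \emph{covered} if it follows, in program order, a store in $D$ to
the same address.

\begin{lemma}[Buffering]\label{lem:buffering}
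The following hold in $\tau$.
\begin{enumerate}
\item[(i)] After issuing $w$, the attacker issues no \scfence\ and no store
to $x$.
\item[(ii)] A covered load reads the latest preceding store in $D$ to its
address.
No other load has its source in $D$.
\item[(iii)] Event $e$ does not belong to the attacker, and $f\notin D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Store $w$ is performed after $e$.
For $e\sto w$ this is the definition.
For $e\cf w$, note that a store to $x$ performed before the load $e$ is either
the source of $e$ or performed before that source.
The other events in $D$ are performed after $w$, because $w$ has entered the
all-addresses buffer by the time $g$ is issued.
On the other hand, the event issued last is terminal, and so it is performed no
later than $e$.
Altogether,
\begin{equation}
\text{every event in $D$ is performed after $e$ and after the last issue.}
\tag{$*$}\label{eq:late}
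\end{equation}

(i) By~\eqref{eq:late}, an \scfence\ would find $w$ in the buffers.
A later store of $t_A$ to $x$ would be performed after $w$, against the choice
of $w$.

(ii) By~\eqref{eq:late}, no load reads a store in $D$ from memory, so only
covered loads can read one.
Also by~\eqref{eq:late}, a covered load reads from the buffers, and thus reads
the latest store of $t_A$ to its address.
This store is in $D$, since no store to $x$ follows $w$ and all stores that
follow $g$ are in $D$.

(iii) If the terminal event $e$ belonged to $t_A$, we would have $w\po e$.
By~(i), $e$ would be a load.
By~(i) and~(ii), it would read $w$, contradicting $e\cf w$.
If $f$ were in $D$, then by~(ii) no load would read it, as no event follows $f$
in program order.
So $f$ would be terminal and, by~\eqref{eq:late}, performed after $e$.
This contradicts the choice of $e$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:cycle}]
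By Lemma~\ref{lem:buffering}(iii), $f\neq e$ and $f\notin D$, so $w\po f$.
Lemma~\ref{lem:deletion}(iii) gives a path $f=u_0\to\dots\to u_k\to e$ without
repeated events.
We apply Lemma~\ref{lem:deletion}(ii) three times.

First, no $u_i$ with $i\geq1$ belongs to $t_A$.
Otherwise, $u_i\po f$ would close a cycle that avoids $e$.
So these events are not in $D$ and, by Lemma~\ref{lem:buffering}(ii), have no
source in $D$.

Second, $u_k\po e$.
Otherwise, \eqref{eq:shortcut} would give $u_k\to w$, and with $w\po f$ we
would again have a cycle that avoids $e$.
Since $e$ and $f$ belong to different threads, it follows that $k\geq1$.

Third, suppose $f$ is a load with source $s\in D$.
Then $f$ is terminal and $f\cf u_1$.
Rule~\eqref{eq:shortcut} gives $s\to u_1$.
As $w=s$ or $w\po s$, the path $s\to u_1\to\dots\to u_k\to e\to w$ yields a
cycle that avoids $f$, a contradiction.\qed
\end{proof}

\section{Locality}

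\begin{theorem}[Locality~\cite{DMS17}]\label{thm:locality}
In the model of Section~\ref{sec:programs}, a program fails to be robust if and
only if it has a violation in which exactly one thread delays actions.
\end{theorem}

A program with a violation is not robust by definition.
For the converse, we keep the notation of Section~\ref{sec:cycles}.
By Lemmas~\ref{lem:ss} and~\ref{lem:deletion}, a topological order of $G-e$
gives an SC computation $\sigma$ with trace $G-e$.
Define
\[
\tau':=\sigma'\cdot\hat e\cdot\delta\ .
\]
Here, $\sigma'$ is $\sigma$ without the actions that perform the events in $D$.
Their issue actions stay in place.
The part $\hat e$ executes the instruction of $e$ and performs it at once.
We again call this event $e$, although a load may now return a different value.
Finally, $\delta$ performs the events in $D$ in program order.
Since $D$ is a non-empty set of events of one thread,
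Theorem~\ref{thm:locality} follows from the next statement.

\begin{proposition}[Replay]\label{prop:replay}
The sequence $\tau'$ is a violation, and its delayed events are exactly those
in $D$.
\end{proposition}
\begin{proof}
{\bf Buffers.}\quad
Stores and fences outside $D$ pass through the buffers at once.
We leave $w$ in its per-address buffer and advance it just before $g$ is
issued, or just before $\delta$ if there is no $g$.
Until then it obstructs nothing.
By Lemma~\ref{lem:buffering}(i) and the choice of $g$, the attacker meanwhile
issues no \scfence, no store to $x$, and no fence that lists $x$.
From $g$ on, the attacker still issues no \scfence, and all its stores and
fences are in $D$.
We advance each of these stores right after its issue.
Then every fence finds the per-address buffers empty, and the all-addresses
buffer collects $D$ in program order, as $\delta$ requires.

\smallskip\noindent{\bf Loads.}\quad
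By induction along $\sigma'$, every load has the same source as in $\sigma$,
which is its source in $\tau$, so that the threads pass through the same local
states.
A covered load reads the latest preceding store in $D$ to its address from the
buffers.
By Lemma~\ref{lem:buffering}(ii), this is the right one.
Any other load reads the memory.
Its source in $\sigma$ is the last store to its address performed before it.
By Lemma~\ref{lem:buffering}(ii), this store is not in $D$, so it is still the
last one in $\sigma'$.
If there is no such store in $\sigma$, there is none in $\sigma'$.

After $\sigma'$, the thread of $e$ is thus in the local state it had before $e$
in $\tau$.
It is not the attacker, so its buffers are empty.
Hence $\hat e$ can be executed, and it accesses $x$ in memory.
No instruction follows, so the value it may load is irrelevant.
Therefore $\tau'$ is a computation.

\smallskip\noindent{\bf Cycle.}\quad
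We check that the cycle of Proposition~\ref{prop:cycle} is present in
$\Tr(\tau')$.
Program order is unchanged.
Each edge $u_i\to u_{i+1}$ belongs to $\Tr(\sigma)$.
It persists because the sources and the order of the stores outside $D$ are as
in $\sigma$, and because neither the $u_i$ nor their sources are in $D$.
Finally, $e$ accesses $x$ in memory before $w$ is performed, so $e\sto w$ or
$e\cf w$.
By Lemma~\ref{lem:ss}, $\tau'$ is a violation.

\smallskip\noindent{\bf Delays.}\quad
No event outside $D$ is delayed.
Every event in $D$ is issued before $f\notin D$ and performed after it, and so
is delayed.\qed
\end{proof}

The reduction to SC reachability in~\cite{BDM13,DMS17} searches for violations
of a particular shape.
A suitable choice of the topological order produces this shape.

\begin{corollary}[Witnesses]\label{cor:witness}
In the model of Section~\ref{sec:programs}, every non-robust program has a
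violation
$\tau_1\cdot\isu_w\cdot\tau_2\cdot f\cdot\tau_3\cdot w\cdot\tau_4$, with $w$ a
store and $f$ a load or store of the same thread $t_A$, such that
\begin{enumerate}
\item[(i)] the delayed events are exactly those in $w\cdot\tau_4$, and they
belong to $t_A$;
\item[(ii)] $\tau_3$ contains no action of $t_A$;
\item[(iii)] every event in $\tau_3\cdot w$ is reached from $f$ by a
happens-before path that runs from left to right through $f\cdot\tau_3\cdot w$.
\end{enumerate}
\end{corollary}
These are the conditions (W1)--(W5) of~\cite{DMS17}.
There, the witness is in addition minimal for the cost function, which we do
not claim.

\section{Singularity}

\begin{theorem}[Singularity~\cite{DMS17}]\label{thm:singularity}
In the model of Section~\ref{sec:programs}, let a program contain no \fence\
instruction (it may contain \scfence).
It fails to be robust if and only if it has a violation in which exactly one
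store is delayed.
\end{theorem}
\begin{proof}
Again, a program with a violation is not robust.
For the converse, apply Proposition~\ref{prop:replay}.
The fence $g$ cannot exist, so $D=\{w\}$.\qed
\end{proof}

\section{Discussion}

For two-level store buffers, locality and singularity are instances of one
fact.
To expose non-robustness, it is enough to hold back a single store, and further
events have to wait only if a fence orders them behind it.
The proof is short because it preserves one cycle rather than the whole trace,
and because a single topological ordering removes all other delays together.

The argument uses two features of the model.
Loads are performed when they are issued, which gives~\eqref{eq:late} its
force, and a buffered store is invisible to all other threads, which gives
Lemma~\ref{lem:buffering}(ii).
We make no claim about models that lack these features.
These include the PGAS model with asynchronous reads of~\cite{CDMM13}, and
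Power, for which \cite{DMS17} raises the question of locality.

\appendix
\section{Missing Proofs}

\begin{proof}[of Lemma~\ref{lem:ss}]
In an SC computation, every edge leads to a later event, so the trace is
acyclic.
Conversely, take a topological order of an acyclic trace and execute the events
in this order, performing each at once.
The buffers are empty between events, so no fence or \scfence\ blocks.
The order respects po and st.
A load comes after its source (src) and before all stores that overwrite the
source (cf).
Hence the source is the last store to that address before the load.
A load without a source precedes all stores to its address.
By induction along the order, every load returns its original value and every
thread passes through its original local states.
The result is an SC computation with the same po, st, and src, and therefore
with the same cf.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:witness}]
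Let $R$ consist of $f$ and the events reachable from $f$ in the acyclic graph
$G-e$.
As $R$ is closed under successors, there is a topological order that lists $R$
last, and $f$ is then the first event of $R$.
Construct $\tau'$ from this order.
Then $w\cdot\tau_4=\delta$, and $\tau_3$ consists of the actions of
$R\setminus\{f\}$ followed by $\hat e$.
Event $f$ is a load or a store, since it has an outgoing edge that is not po.

Claim~(i) is Proposition~\ref{prop:replay}.
An event of $t_A$ in $R\setminus\{f\}$ would have a po edge to $f$ and close a
cycle in $G-e$.
Together with Lemma~\ref{lem:buffering}(iii), this gives~(ii).
By Lemma~\ref{lem:buffering}(ii) and, for $f$, by
Proposition~\ref{prop:cycle}, it follows that no event in $R$ belongs to $D$ or
has its source in $D$.
So the edges within $R$ persist in $\Tr(\tau')$, as in the proof of
Proposition~\ref{prop:replay}, and they run from left to right.
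With $u_k\in R$ and $u_k\po e\to w$, we obtain~(iii).\qed
\end{proof}

\end{document}
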